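# Valid at Every Grain: The $T^{3/2}$ Cost of Byzantine Fault Tolerance for Sample-Only Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine validity says little about language-model agents. Their replies rarely coincide, and the equivalence that matters, the *grain*, is hard to measure. We study a guarantee that holds at all grains at once: the group's reply should be distributed like the reply of one honest agent. We determine its cost when honest agents share one law, can be asked only for next-token samples, and face a static Byzantine fraction $\beta$. Consider replies of $T$ tokens with at most $V\ge2$ possible tokens per step. For fixed $0<\beta<1/2$ and Hellinger error $\varepsilon\le\beta/2$, the optimal expected number of samples is $\Theta(T^{3/2}V/\varepsilon)$, whatever the number of agents. The same holds in total variation up to a factor $\log^2(1/\varepsilon)$. With $o(T^{3/2}V)$ samples, no protocol has a worst-case error appreciably below that of asking one random agent: the adversary can obtain, with probability almost $\beta$, a class of replies that honest agents almost never produce. The optimal protocol uses no judge and samples each token before it has finished estimating that token's law. It uses a coordinator, which can be removed when $\beta<1/3$ in a synchronous network with private channels.

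## 1 Introduction

A replicated service should behave like one correct machine. For deterministic replicas, classical validity expresses this: when the honest participants propose the same value, that value is decided (Lamport et al., 1982).

The GRAIN study (Anonymous, 2027) shows how this fails to carry over to stochastic agents. If $h$ honest agents draw labels from a law $p$, the clause applies with probability $A(h)=\sum_c p(c)^h$, which collapses as replies are compared more finely. Certifying the honest mode from one label per agent tolerates only a fraction $\Delta/(2+\Delta)$ of faults, where $\Delta$ is the top-two margin. None of the automatic instruments tested there recovers the grain used by human annotators. The study leaves open what arbitrary protocols can achieve, and what happens when the adversary chooses the grain.

We approach both questions by removing the grain from the protocol. Let $p$ be the law of one honest reply and $q$ the law of the group's reply under attack. If $q$ is close to $p$, every class of every grain receives nearly its honest probability. This includes grains that nobody can compute and grains chosen by the adversary. The condition keeps its force when $A(h)$ is negligible.

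The difficulty is length. A Byzantine agent can bias each token by an amount too small to notice, and these biases accumulate over $T$ tokens.

**Three questions.** **Feasibility (Q1).** Can a group be valid at every grain without an agreement instrument? **Price (Q2).** How many samples does that take? **Cheap protocols (Q3).** How much protection is available for less?

**Contributions.** All results assume a common honest law and sample-only access (Assumption 1).

1. **A protocol for every honest majority** (§4.2). For fixed $\beta<1/2$, it reaches Hellinger error $\varepsilon$ with $O(T^{3/2}V/\varepsilon)$ samples in expectation. Its fault tolerance does not depend on a margin. Estimating each next-token law first, to the accuracy needed, would cost order $T^2V/\varepsilon^2$.
2. **A matching lower bound** (§4.1). For fixed $0<\beta<1/2$ and $\varepsilon\le\beta/2$, this cost is optimal in $T$, $V$ and $\varepsilon$ together. The bound covers protocols that look ahead, backtrack, or choose agents and sample sizes adaptively.
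3. **A random-dictator theorem** (§4.3). With $o(T^{3/2}V)$ samples, the worst-case total variation error is at least $\beta-o(1)$. Asking one random agent achieves $\beta$ with $T$ samples. For protocols that collect only complete replies, the same barrier lasts up to exponentially many replies.

The guarantee is fidelity to an honest agent. It does not make that agent more accurate.

## 2 Related Work

**Consensus among language-model agents.** Xu et al. (2026) and Anonymous (2027) certify labels at a grain supplied by an instrument. Berdoz et al. (2026), Anand & Pappas (2026) and Lee et al. (2026) study agents under Byzantine faults. Liu et al. (2026) let agents take turns extending a shared reply, and give a sufficient condition for expected progress toward a correct answer. We use the same ability to continue a shared prefix, but control the whole output law against arbitrary behaviour.

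**Robust generation.** The closest work is consensus sampling (Kalai et al., 2025), which builds on Vyas et al. (2023). It bounds the probability of every unsafe set simultaneously, and our quantification over all grains follows that idea. It allows different honest models and may abstain. It also requires the probability that each model assigns to a reply. Our agents supply only samples, and that restriction is the source of the cost we determine.

**Learning and sampling from data.** Learning from untrusted batches (Qiao & Valiant, 2018; Jain & Orlitsky, 2020) estimates a law from partly adversarial sources. Sampling correctors (Canonne et al., 2018) and private samplers (Raskhodnikova et al., 2021) also ask for samples in place of estimates, under different constraints. To our knowledge, the cost of Byzantine-robust autoregressive sampling in the model below has not been determined before.

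**Techniques.** Sampling from increasing lower bounds on a probability is standard for Bernoulli factories (Nacu & Peres, 2005; Łatuszyński et al., 2011). Early stopping also gives a quadratic saving in replicable coin testing (Hopkins et al., 2024). Our protocol combines this idea with medians over random committees.

Our lower bound starts from fingerprinting (Tardos, 2008; Bun et al., 2014). Identity (6) below is a posterior form of the fingerprinting lemma (Bun et al., 2017). The attack fixes a sampler's randomness, as watermarks do (Christ et al., 2024). The new step is a multiscale score that works when the protocol chooses its own sample sizes.

## 3 Problem Formulation

Fix a task and a finite vocabulary $\Sigma$. An honest agent has a next-token law $p(\cdot\mid x)$ for each prefix $x$ of length less than $T$. These laws define a law $p$ on replies in $\Sigma^T$.

For $2\le V\le|\Sigma|$, let $\mathcal P_{T,V}$ be the class in which every next-token law has at most $V$ tokens in its support, as under top-$V$ sampling. The supports are unknown and may depend on the prefix. There are $n$ agents, at most $f$ of them Byzantine, and $\beta=f/n$.

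**Assumption 1.** (i) A *request* names an agent and a prefix $x$. Its *position* is $|x|+1$. An honest agent answers with a fresh sample from $p(\cdot\mid x)$, and the protocol has no other access to $p$. (ii) The adversary chooses the Byzantine agents before the run. It knows $p$, sees every request and honest answer, and answers arbitrarily. Silence counts as a fixed token. (iii) A trusted coordinator makes requests adaptively, using fresh coins, and outputs a reply $Y\in\Sigma^T$.

The *cost* of a protocol is its expected number of requests, maximised over $p\in\mathcal P_{T,V}$ and adversaries. Write $q$ for the law of $Y$. With $\|\cdot\|$ the Euclidean norm, put
$$\mathrm{TV}(p,q)=\max_B|p(B)-q(B)|,\qquad \mathrm H(p,q)=\|\sqrt p-\sqrt q\|.$$
By Cauchy–Schwarz, $\mathrm{TV}\le \mathrm H$.

**Definition 1 (Validity at every grain).** A *grain* is any map $g$ from replies to classes. A protocol is *$\varepsilon$-valid* in a distance $d\in\{\mathrm{TV},\mathrm H\}$ if, for every $p\in\mathcal P_{T,V}$, adversary and grain, the laws of $g$ under $p$ and $q$ are within distance $\varepsilon$. Let $N_d(\varepsilon)$ be the infimum of the costs of such protocols.

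Merging classes increases neither distance, so the condition is equivalent to $d(p,q)\le\varepsilon$. The Hellinger form is stronger on rare classes, since it gives $\sqrt{q(B)}\le\sqrt{p(B)}+\varepsilon$.

**Proposition 1 (Baselines).** *(i) The random dictator, which takes the whole reply from one uniformly random agent, has cost $T$ and is $\beta$-valid in TV. (ii) If $f\ge n/2$, no protocol is $\varepsilon$-valid in TV for any $\varepsilon<1/2$.*

## 4 The Price of Validity at Every Grain

### 4.1 The optimal cost

**Theorem 2 (Optimal cost; proofs in Appendices A and B).** *Under Assumption 1, let $1\le f<n/2$, $T\ge1$, $V\ge2$ and $0<\varepsilon\le\beta/2$. Then*
$$c_\beta\,\frac{T^{3/2}V}{\varepsilon}\ \le\ N_{\mathrm H}(\varepsilon)\ \le\ \frac{C}{(1-2\beta)^3}\,\frac{T^{3/2}V}{\varepsilon},\tag{1}$$
$$c_\beta\,\frac{T^{3/2}V}{\varepsilon\log^2(1/\varepsilon)}\ \le\ N_{\mathrm{TV}}(\varepsilon)\ \le\ N_{\mathrm H}(\varepsilon).\tag{2}$$
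*Here $C$ is an absolute constant and $c_\beta>0$ depends only on $\beta$.*

Three deterministic replicas mask one fault with $3T$ requests. Three agents with just two possible tokens per step need order $T^{3/2}$ requests, even for total variation error $1/6$.

### 4.2 Achievability: sample before the estimate is finished

Squared Hellinger errors add along a reply, so each token needs accuracy $\delta=\varepsilon/\sqrt T$. Estimating a coin's bias to that accuracy takes about $1/\delta^2$ samples. Simulating the coin takes fewer. Draw a uniform threshold and refine the estimate only until it is clear which side the bias is on. Full precision is needed with probability about $\delta$, so the expected cost is about $1/\delta$.

The following protocol implements this idea for unknown supports and Byzantine answers. Operations on vectors are coordinatewise, and $|L|$ is the sum of the coordinates of $L$.

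**Protocol for one token.** Fix a prefix and $\delta\in(0,1]$. Set
$$\gamma=\tfrac12-\beta,\quad J=\big\lceil\log_2(\sqrt{12V}/\delta)\big\rceil,\quad k_j=\big\lceil 8\cdot4^j/\gamma\big\rceil,\quad n_j=\big\lceil5(J-j+1)/\gamma^2\big\rceil.$$
Start from $a_0=L_0=0\in\mathbb R^\Sigma$. For levels $j=1,\dots,J$:

1. **Poll.** Choose $n_j$ agents independently and uniformly, and request a batch of $k_j$ tokens from each. Let $z_j(v)$ be the median, over batches, of the square root of the frequency of token $v$.
2. **Refine.** Go through the tokens in a fixed order. Let $a_j(v)$ be the point of $[a_{j-1}(v),\,a_{j-1}(v)+2^{-j}]$ nearest to $z_j(v)-2^{-j-1}$. As an exception, leave a zero coordinate at zero if $V$ coordinates are already nonzero. Put
$$\nu_j=\|a_j\|+\sqrt V\,2^{-j},\qquad L_j=a_j^2/\nu_j^2.$$
3. **Try to stop.** Output each $v$ with probability $\dfrac{L_j(v)-L_{j-1}(v)}{1-|L_{j-1}|}$. With the remaining probability, continue.

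If no level stops, put $L_{J+1}=a_J^2/\|a_J\|^2$, or any fixed probability vector if $a_J=0$. Perform step 3 once more.

**Proposition 3 (One token).** *Let $\beta<1/2$. Under Assumption 1, conditionally on any earlier history, the output law is within Hellinger distance $\delta$ of the honest next-token law. The expected number of requests is $O(\gamma^{-3}V/\delta)$.*

Running the protocol at each successive prefix with $\delta=\varepsilon/\sqrt T$ gives the upper bound in (1). Committees shrink as batches grow. A late committee may have a Byzantine majority, but by then it can move each coordinate only slightly. This is why neither $n$ nor a logarithm appears in the cost.

### 4.3 Converse: cheap protocols do no better than a random dictator

**Theorem 4 (Random-dictator barrier).** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all $n$, $f<n/2$, $T\ge1$ and $V\ge2$. Suppose that a protocol under Assumption 1*

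*(a) has cost at most $cT^{3/2}V$, or*

*(b) never makes more than $cTV$ requests at any one position.*

*Then there are a law $p\in\mathcal P_{T,V}$, an adversary and a set $B$ of replies with*
$$p(B)\le\eta,\qquad q(B)\ge\beta-\eta.$$
*The law can be taken to have independent positions and to use any prescribed set of $V$ tokens.*

This is a failure of validity in its classical sense. At the grain $\{B,B^c\}$, $h$ honest replies all lie in $B^c$ with probability at least $1-h\eta$. Yet the group decides $B$ with probability at least $\beta-\eta$. Part (b) shows that polling the same number of samples at every token requires order $T^2V$ requests to do better.

The Byzantine agents need only replay a fixed list of samples. In outline, an output that resembles $p$ must be correlated with the samples it was built from, and the total correlation has order $T$. A test using about $TV$ stored samples per position can detect this. The protocol can cancel about $\sqrt T$ of the correlation by reading past those samples at one position. It therefore needs about $\sqrt T$ such reads, each costing about $TV$. Appendix B gives the proof.

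**Corollary 5 (Complete replies).** *If a protocol can request only complete replies, and requests at most $cV^T$ of them in expectation, then there are $p\in\mathcal P_{T,V}$, an adversary and a set $B$ with $p(B)\le\eta$ and $q(B)\ge\beta-\eta$.*

## 5 Discussion

**Removing the coordinator.** The protocol keeps no secrets and needs only broadcast and common coins. In a synchronous network with private channels and $n>3f$, both can be implemented with perfect security (Lamport et al., 1982; Ben-Or et al., 1988). All honest agents then decide the same reply, with the same law and the same number of model samples.

**Choosing the grain afterwards.** Suppose a grain has $M$ classes and honest margin $\Delta>0$. Run the protocol $R$ times with $\varepsilon=\Delta/4$. In each run, given the past, the honest mode leads every rival in probability by at least $\Delta/2$. By the Azuma–Hoeffding inequality, it wins the plurality except with probability $Me^{-R\Delta^2/8}$. This holds for every $\beta<1/2$, and only the $R$ outputs need labels. The bound $\Delta/(2+\Delta)$ of Anonymous (2027) concerns a different task, an error-free certificate about one realised label per agent.

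**Adaptive corruption.** Suppose every agent supplies $n_j$ batches at level $j$. Then the guarantee survives an adversary that chooses $f$ agents anew at each level, after seeing their samples (Appendix A). The cost bound grows by a factor $n$.

## 6 Limitations

Honest agents must share one law and be able to continue a given prefix. Mixed-model groups are not covered. The lower bounds do not apply when agents expose probabilities or reproducible seeds, or when a judge has further knowledge of $p$. They are worst-case bounds, and the separating grain need not be semantically natural.

Cost counts model samples in expectation and ignores communication. We have not optimised constants or determined the dependence on $\beta$. A factor $\log^2(1/\varepsilon)$ remains open in total variation.

## 7 Conclusion

An honest majority of agents with a common law can imitate one honest agent at every grain, without any instrument for comparing replies. With sample-only access and a fixed fault fraction, small Hellinger error $\varepsilon$ costs $\Theta(T^{3/2}V/\varepsilon)$ samples. With $o(T^{3/2}V)$ samples, the group's worst-case guarantee is asymptotically no better than that of one member chosen at random.

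## References

S. C. Anand and G. J. Pappas. Resilient consensus in agentic AI. arXiv:2606.15024, 2026.

Anonymous. GRAIN: Granularity and the validity gap in LLM-agent consensus. Submitted to ICLR, 2027.

M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

F. Berdoz, L. Rugli, and R. Wattenhofer. Can AI agents agree? arXiv:2603.01213, 2026.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

C. Canonne, T. Gouleakis, and R. Rubinfeld. Sampling correctors. *SIAM Journal on Computing*, 2018.

M. Christ, S. Gunn, and O. Zamir. Undetectable watermarks for language models. *COLT*, 2024.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

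A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.

A. T. Kalai, Y. T. Kalai, and O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493, 2025.

L. Lamport, R. Shostak, and M. Pease. The Byzantine generals problem. *ACM TOPLAS*, 1982.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.

H. Lee, V.-D. Yun, D. Panagou, and S. P. Karimireddy. Robust multi-agent LLMs under Byzantine faults. arXiv:2605.09076, 2026.

J. Liu et al. The consensus trap: Collaborative interleaved generation to defend against a corrupted majority. arXiv:2604.17139, 2026.

O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 2017.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

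M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

N. Vyas, S. Kakade, and B. Barak. On provable copyright protection for generative models. *ICML*, 2023.

H. Xu, L. Zhang, I. Ounis, and X. Wang. Certifiable semantic agreement among LLM agents: What the admissibility instrument decides. arXiv:2606.07316, 2026.

## A Proofs: Baselines and the Upper Bound

**Proposition 1.** (i) The chosen agent is honest with probability at least $1-\beta$, so $q\ge(1-\beta)p$.

(ii) Split the agents into two sets of size at most $f$, and let the sets follow two different deterministic laws. Either set could be the honest one. One of the two replies is output with probability at most $1/2$. ∎

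**Lemma 6 (Errors add in squares).** *Suppose a reply is produced in $k$ consecutive pieces of fixed lengths. Suppose that, given the whole preceding history, each piece has a law within Hellinger distance $\delta\le1$ of its honest law given the text so far. Then $\mathrm H(p,q)^2\le k\delta^2$.*

*Proof.* The affinity $\sum\sqrt{pq}=1-\mathrm H^2/2$ is concave in $q$. So each piece still has affinity at least $1-\delta^2/2$ when we condition only on the preceding text. Summing over the pieces from last to first gives total affinity at least $(1-\delta^2/2)^k\ge1-k\delta^2/2$. ∎

**Proposition 3.** In this proof $p$ denotes the next-token law.

*Step 1: the protocol is well defined.* Whatever the answers, $0\le a_j-a_{j-1}\le2^{-j}$, and $a_j$ has at most $V$ nonzero coordinates. Hence $\|a_j\|\le\|a_{j-1}\|+\sqrt V2^{-j}$, and $\nu_j$ is nonincreasing. It follows that
$$0=L_0\le L_1\le\dots\le L_{J+1},\qquad |L_J|<1=|L_{J+1}|.$$
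The intervals $I_j(v)=[a_j(v),a_j(v)+2^{-j}]$ are nested, with $I_0(v)=[0,1]$.

*Step 2: reduction to a run that never stops.* Consider the *forced run*, in which step 3 of the protocol says "continue" at levels $1,\dots,J$, against the same adversary. All expectations below refer to this run.

In the real run, a given sequence of polls through level $j$ has its forced probability multiplied by
$$\prod_{i<j}\frac{1-|L_i|}{1-|L_{i-1}|}=1-|L_{j-1}|.$$
So the real run reaches level $j$ with probability $\mathbb E(1-|L_{j-1}|)$. Its output law is $\sum_{j=1}^{J+1}\mathbb E(L_j-L_{j-1})=\mathbb EL_{J+1}$.

*Step 3: accuracy of $a_j$.* We show that
$$\mathbb E\|a_j-\sqrt p\|^2\le3V4^{-j}\qquad(0\le j\le J).\tag{3}$$

Fix $v$ with $p(v)>0$. Its frequency $\hat p(v)$ in an honest batch at level $i$ satisfies
$$\mathbb E\big(\sqrt{\hat p(v)}-\sqrt{p(v)}\big)^2\le\frac{\mathbb E(\hat p(v)-p(v))^2}{p(v)}\le\frac1{k_i}.$$
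Call a batch *bad for $v$* if its agent is Byzantine or if $|\sqrt{\hat p(v)}-\sqrt{p(v)}|>2^{-i-1}$. The batches of a level are bad independently, each with probability at most $\beta+4^{i+1}/k_i\le\frac12-\frac\gamma2$. By Hoeffding's inequality,
$$\Pr[\text{at least half the batches at level }i\text{ are bad for }v]\le e^{-\gamma^2n_i/2}\le8^{-(J-i+1)}.\tag{4}$$

Let $\tau_v$ be the first level at which this happens. Let $\tau$ be the first level at which at least half the batches are Byzantine. Either may be infinite. We have $\tau_v\le\tau$, and the bound in (4) applies to both $\Pr[\tau_v=i]$ and $\Pr[\tau=i]$. Before level $\tau$, tokens outside the support have median zero and stay at zero. So the exception in the refinement step changes nothing before $\tau$.

For $i<\tau_v$ we claim that $\sqrt{p(v)}\in I_i(v)$. The interval $[\sqrt{p(v)}-2^{-i},\sqrt{p(v)}]$ contains $z_i(v)-2^{-i-1}$. By induction it also meets the range allowed for $a_i(v)$. The nearest allowed point therefore lies in it, which proves the claim.

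Nestedness now gives $|a_j(v)-\sqrt{p(v)}|\le2^{-\min(j,\tau_v-1)}$. Since
$$\sum_{i=1}^{J}4^{-(i-1)}8^{-(J-i+1)}=4^{-J}\sum_{i=1}^J2^{-(J-i+1)}\le4^{-J},$$
each token in the support contributes at most $4^{-j}+4^{-J}$ to (3). Outside the support, at most $V$ coordinates are nonzero, and each is at most $2^{-(\tau-1)}$. Together they contribute at most $V4^{-J}$. This proves (3).

*Step 4: output error.* If $a_J\ne0$, normalising it moves it by $|1-\|a_J\||\le\|a_J-\sqrt p\|$. Hence $\mathrm H(L_{J+1},p)\le2\|a_J-\sqrt p\|$, and this also holds when $a_J=0$. By convexity of $\mathrm H^2$ and (3),
$$\mathrm H(\mathbb EL_{J+1},p)^2\le12V4^{-J}\le\delta^2.$$

*Step 5: cost.* Let $\rho=1-\|a_j\|/\nu_j\in[0,1]$. Then $1-|L_j|\le2\rho$, and
$$\rho=\rho\nu_j+\rho(1-\nu_j)\le\sqrt V2^{-j}+\|a_j-\sqrt p\|.$$
By (3), $\mathbb E(1-|L_j|)\le6\sqrt V2^{-j}$, which also holds for $j=0$. The expected number of requests is therefore at most
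$$\sum_{j=1}^Jn_jk_j\cdot12\sqrt V2^{-j}=O\Big(\gamma^{-3}\sqrt V\sum_{j=1}^J(J-j+1)2^j\Big)=O\big(\gamma^{-3}\sqrt V\,2^J\big).$$
This is $O(\gamma^{-3}V/\delta)$. ∎

**Theorem 2, upper bounds.** Apply Proposition 3 with $\delta=\varepsilon/\sqrt T$ to each token and use Lemma 6. The upper bound in (2) follows from $\mathrm{TV}\le\mathrm H$. ∎

**Adaptive corruption (§5).** Static corruption was used only in (4). When every agent supplies $n_i$ batches, at most a fraction $\beta$ of them are replaced. For half to be bad, a fraction at least $\gamma$ of the original batches must be inaccurate. Each is inaccurate independently with probability at most $\gamma/2$. This has probability at most $e^{-\gamma^2nn_i/2}$, so (4) still holds.

## B Proofs: The Lower Bounds

### B.1 The experiment

Let $m=\lfloor V/2\rfloor\ge V/3$. Name $2m$ tokens $(u,\sigma)$, where $u\in[m]$ is the *pair* and $\sigma=\pm1$ is the *sign*. Any other token in an output is read as $(1,+1)$.

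Draw $\theta_{t,u}$ independently and uniformly from $[-1,1]$. Under $p_\theta$ the positions are independent, and token $(u,\sigma)$ has probability $(1+\sigma\theta_{t,u})/(2m)$ at position $t$, whatever the prefix.

Partition the agents into $r$ blocks. For each block $b$ and position $t$, draw an infinite *tape* of independent tokens from the law at position $t$. Answer each request to block $b$ at position $t$ with the next unread entry of that tape. This is a fault-free run. Let $Y$ be its output and $\hat N$ its number of requests. Let $Y'$ be a further sample from $p_\theta$, independent of everything else given $\theta$.

**Replay.** Condition on $\theta$ and on the tapes of some blocks containing at most $f$ agents in total. The conditional law of $Y$ is then the output law under a legal attack, in which those blocks replay the fixed tapes.

Fix an integer $\mu\ge1$ and put $\mu_i=2^i\mu$. Cut each tape into consecutive segments $i=0,1,2,\dots$ of lengths $m\mu_i$. A segment is *open* if $i=0$ or if the protocol reads one of its entries. Let
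$$S=\sum_{\text{open segments with }i\ge1}\mu_i,$$
where the sum runs over all tapes. A tape whose last open segment is $I\ge1$ was read more than $m\mu(2^I-1)$ times, and it contributes $2\mu(2^I-1)$ to $S$. Therefore
$$S\le2\hat N/m.\tag{5}$$

### B.2 A multiscale fingerprint

Consider segment $i$ of tape $(b,t)$. Let $M^i_{btu}$ count its entries with pair $u$, and let $Z^i_{btu}$ be the sum of $\sigma-\theta_{t,u}$ over those entries. Write $[z]_A$ for $z$ clipped to $[-A,A]$. For $i\ge1$, omitting subscripts, define the centred excess
$$R^i=Z^i-[Z^i]_{2^i\sqrt\mu}+\mathbb E\big([Z^i]_{2^i\sqrt\mu}\,\big|\,\theta\big).$$
For a reply $y=((u_t,\sigma_t))_{t\le T}$, abbreviate $\theta_t=\theta_{t,u_t}$ and define
$$\Psi(y)=\sum_t\big(1+2\theta_t\sigma_t-3\theta_t^2\big),$$
$$G_b(y)=\sum_t(\sigma_t-\theta_t)\Big(Z^0_{btu_t}+\sum_{i\ge1}R^i_{btu_t}\Big),\qquad K_b(y)=\sum_t\sum_{i\ge0}\big(M^i_{btu_t}-2\mu_i\big)_+.$$

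The statistic $\Psi$ tests whether $y$ resembles $p_\theta$, and $G_b$ tests for correlation with block $b$. The statistic $K_b$ tests whether $y$ favours pairs that are unusually frequent on that block's tapes. As functions of $y$, all three are determined by $\theta$ and the tapes of block $b$.

From here on, $C$ denotes constants depending only on $r$. Call a random variable $W$ *light* if $\mathbb EW=0$ and $\Pr[|W|>z\sqrt{T\mu}]\le Ce^{-z/C}$ for all $z\ge0$. A light variable has variance at most $CT\mu$.

**Lemma 7 (Tracing).** *For every protocol of finite cost:*

*(i) $|\Psi|\le4T$, $\mathbb E\Psi(Y')=2T/3$ and $\operatorname{Var}\Psi(Y')\le16T$. Each $G_b(Y')$ is light, and $\Pr[K_b(Y')>T\mu]\le8/\mu^2$.*

*(ii) There are a light variable $W$ and a variable $D$ with $|D|\le4S/\sqrt\mu$ such that*
$$\sum_bG_b(Y)=\Psi(Y)+W-D$$
*on the event $\mathcal E=\{S\le T\mu\text{ and }K_b(Y)\le T\mu\text{ for all }b\}$.*

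*Proof.* *Step 1: moments of the segments.* Condition on $\theta$. Each $Z^i$ has mean zero, and for $|\lambda|\le1$ Hoeffding's lemma gives
$$\mathbb Ee^{\lambda Z^i}\le\Big(1+\frac{e^{\lambda^2/2}-1}{m}\Big)^{m\mu_i}\le e^{\mu_i\lambda^2}.$$
Let $\bar R^i=Z^i-[Z^i]_{2^i\sqrt\mu}$, so that $R^i=\bar R^i-\mathbb E\bar R^i$. Chernoff's bound with $\lambda=\pm1/(2\sqrt\mu)$ gives
$$\Pr\big[|\bar R^i|>z\sqrt\mu\big]\le2e^{-2^i/4}e^{-z/2}\qquad(z\ge0).$$
In particular, $\sum_iR^i$ converges absolutely almost surely. For $|\lambda|\le1/(4\sqrt\mu)$ we obtain
$$\log\mathbb Ee^{\lambda R^i}\le\mathbb E\big[e^{\lambda\bar R^i}-1-\lambda\bar R^i\big]\le\lambda^2\,\mathbb E\big[(\bar R^i)^2e^{|\lambda\bar R^i|}\big]\le C\lambda^2\mu e^{-2^i/4}.$$

These bounds are summable in $i$. Now take any sum of variables $Z^0$ and $R^i$, at most one from each segment, with fixed coefficients in $[-2,2]$. By independence, its log moment generating function is at most $CT\mu\lambda^2$ for $|\lambda|\le1/(8\sqrt\mu)$. Taking $\lambda=\pm1/(8\sqrt{T\mu})$ shows that the sum is light.

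*Step 2: part (i).* The terms of $\Psi$ lie in $[-4,4]$. Under $Y'$ they are independent, with mean $\mathbb E(1-\theta_t^2)=2/3$. Step 1, applied given $\theta$ and $Y'$, shows that $G_b(Y')$ is light.

Each $M^i$ is binomial with mean $\mu_i\ge1$, so
$$\mathbb E(M^i-2\mu_i)_+\le\frac{\mathbb E(M^i-\mu_i)^4}{\mu_i^3}\le\frac4{\mu_i}.$$
Thus $\mathbb EK_b(Y')\le8T/\mu$, and Markov's inequality completes (i).

*Step 3: decomposition.* Write $Y=((u_t,\sigma_t))_t$. Let $M_t$ and $Z_t$ be the sums of $M^i_{btu_t}$ and $Z^i_{btu_t}$ over all open segments at position $t$. Define
$$X_t=(\sigma_t-\theta_t)Z_t-(1+2\theta_t\sigma_t-3\theta_t^2),$$
$$U=\sum_{(b,t,i)\text{ not open}}(\sigma_t-\theta_t)R^i_{btu_t},\qquad D=\sum_{(b,t,i)\text{ open},\ i\ge1}(\sigma_t-\theta_t)\big(Z^i_{btu_t}-R^i_{btu_t}\big).$$
Then
$$\sum_bG_b(Y)=\Psi(Y)+\sum_tX_t+U-D.$$
Since $|Z^i-R^i|\le2\mu_i/\sqrt\mu$, we have $|D|\le4S/\sqrt\mu$.

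*Step 4: conditioning on the run.* Let $\mathcal F$ be generated by the coordinator's coins, the set of open segments and their contents. It determines $Y$ and every $M_t$.

Whether the open set equals a given finite set of segments depends only on the coins and on the contents of those segments. This has two consequences. First, given $\theta$ and $\mathcal F$, the other segments are independent and keep their original laws. So $U$ is light by Step 1.

Second, given $\mathcal F$, the coordinates of $\theta$ are independent. If the open segments at position $t$ contain $M_+$ copies of $(u_t,+1)$ and $M_-$ copies of $(u_t,-1)$, then $\theta_t$ has density
$$\pi(\theta)\propto(1+\theta)^{M_+}(1-\theta)^{M_-}.$$

*Step 5: the terms $X_t$.* We have $Z_t=M_+-M_--M_t\theta_t$, and hence $(1-\theta^2)\pi'=Z_t\pi$. Regarding $X_t$ as a function of $\theta=\theta_t$,
$$X_t\,\pi=\frac{d}{d\theta}\Big[(1-\theta^2)(\sigma_t-\theta)\pi\Big].\tag{6}$$
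Integrating over $[-1,1]$ gives $\mathbb E[X_t\mid\mathcal F]=0$.

Marchal & Arbel (2017) prove that a $\mathrm{Beta}(a,b)$ variable $\xi$ satisfies $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le\exp\big(\lambda^2/(8(a+b+1))\big)$. Hence independent $\theta,\theta'$ with density $\pi$ satisfy $\mathbb Ee^{\lambda(\theta-\theta')}\le e^{\lambda^2/(M_t+3)}$.

The function $X_t$ is $(4M_t+8)$-Lipschitz in $\theta$. By Jensen's inequality and symmetry,
$$\mathbb E[e^{\lambda X_t}\mid\mathcal F]\le\mathbb E\cosh\big(\lambda(4M_t+8)(\theta-\theta')\big)\le e^{16\lambda^2(M_t+2)}.$$
The $X_t$ are independent given $\mathcal F$. Therefore
$$X=\mathbf 1\Big\{\sum_tM_t\le(3r+2)T\mu\Big\}\sum_tX_t$$
is light. Finally,
$$\sum_tM_t\le2(rT\mu+S)+\sum_bK_b(Y),$$
so the indicator equals one on $\mathcal E$. Take $W=X+U$. ∎

### B.3 The random-dictator barrier

**Theorem 4.** We may assume $\beta>\eta$, since otherwise $B=\emptyset$ works. Let $w=\max(1,\lfloor\eta n/4\rfloor)$, and use $r=\lceil n/w\rceil\le8/\eta+1$ blocks of size at most $w$. The adversary can corrupt any $s=\lfloor f/w\rfloor$ blocks. If $w=1$ then $s/r=\beta$, and otherwise $s/r\ge(f-w)/(n+w)$. In both cases
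$$\beta-\eta/2\le s/r\le1/2.$$

Let $\alpha\in(0,1)$ be small in terms of $\eta$, and put $c=\alpha^6/6$. We will construct sets $B_b$, each determined by $\theta$ and the tapes of block $b$. Let $B$ be their union over an independent, uniformly random set of $s$ blocks. The construction will give
$$\mathbb E\,p_\theta(B)\le C\alpha,\qquad\Pr[Y\in B]\ge s/r-C\alpha.\tag{7}$$

This suffices. Let $q$ be the law of $Y$ given $\theta$, the chosen blocks and their tapes. By replay, it is an output law under attack. Markov's inequality and (7) give
$$\mathbb E\big[q(B)\,\mathbf 1\{p_\theta(B)\le\eta\}\big]\ge s/r-C\alpha-C\alpha/\eta\ge\beta-\eta$$
for small $\alpha$. So some outcome has both required properties.

*Long replies: $T\ge\alpha^{-2}$.* Take $\mu=\lceil\alpha T\rceil$, so that $1/\alpha\le\mu\le2\alpha T$. In case (a), inequality (5) gives $\mathbb ES\le6cT^{3/2}\le\alpha T\sqrt\mu$. In case (b), no tape is read more than $cTV\le m\mu$ times, so $S=0$. Define
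$$B_b=\big\{y:\ \Psi(y)\le T/2\ \text{ or }\ G_b(y)\ge T/(6r)\ \text{ or }\ K_b(y)>T\mu\big\}.$$
Lemma 7(i) and Chebyshev's inequality give
$$\mathbb E\,p_\theta(B_b)=\Pr[Y'\in B_b]\le C/T+C\mu/T+8/\mu^2\le C\alpha.$$

Suppose $Y$ lies in no $B_b$. By Lemma 7(ii), either $S>T\mu$, or $|W|>T/6$, or $|D|>T/6$. These events have probabilities at most $\alpha$, $C\mu/T$ and $24\alpha$. So $Y$ lies in some $B_b$ except with probability $C\alpha$. The first such block is chosen with probability $s/r$, which proves (7).

*Short replies: $T<\alpha^{-2}$.* In both cases $\mathbb E\hat N\le c\alpha^{-4}V\le\alpha^2m$. For this part, draw each $\theta_{t,u}$ uniformly from $\{-1,1\}$ instead. Let $B_b$ contain the replies whose first token $(u,\sigma)$ either has $\sigma\ne\theta_{1,u}$, or has a pair $u$ that occurs among the first $\lfloor\alpha m\rfloor$ entries of tape $(b,1)$. Then $p_\theta(B_b)\le\alpha$.

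Suppose the first pair of $Y$ was never returned at position 1. Then its $\theta$ is still uniform given the run, so $Y$ lies in every $B_b$ with conditional probability at least $1/2\ge s/r$. If that pair was returned, then $Y$ lies in some $B_b$ unless $\hat N>\alpha m$, an event of probability at most $\alpha$. This proves (7). ∎

**Corollary 5.** Treat each complete reply as a single token. Apply Theorem 4 with length 1 to the $V^T$ replies over a fixed set of $V$ tokens. Every law on those replies belongs to $\mathcal P_{T,V}$. ∎

### B.4 Dependence on the error

**Theorem 2, lower bound in (1).** Suppose a protocol is $\varepsilon$-valid in $\mathrm H$ with cost $N$. Put $k=\lfloor\beta^2/(4\varepsilon^2)\rfloor\ge\beta^2/(8\varepsilon^2)$. Run the protocol $k$ times, prepending the text already produced to each request. Given the history, each run is an instance of the original problem.

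This gives a protocol for $\mathcal P_{kT,V}$ of cost at most $kN$. By Lemma 6, its error satisfies $\mathrm{TV}\le\mathrm H\le\sqrt k\,\varepsilon\le\beta/2$.

Theorem 4 with $\eta=\beta/5$ shows that cost at most $c(kT)^{3/2}V$ forces $\mathrm{TV}\ge3\beta/5$. Hence
$$N>c\sqrt k\,T^{3/2}V\ge\frac{c\beta}{\sqrt8}\cdot\frac{T^{3/2}V}{\varepsilon}.\qquad∎$$

**Theorem 2, lower bound in (2).** For any fixed $\varepsilon_0(\beta)>0$, the range $\varepsilon_0\le\varepsilon\le\beta/2$ follows from Theorem 4 with $\eta=\beta/5$. So let $\varepsilon$ be small, and consider a protocol that is $\varepsilon$-valid in TV with cost $N$.

Use the experiment of §B.1 with $r=\lceil1/\beta\rceil$ blocks of size at most $f$. Put
$$\kappa=\log(1/\varepsilon),\qquad\mu=\big\lceil\alpha^2T/(\varepsilon\kappa)^2\big\rceil,\qquad A=C_0\kappa\sqrt{T\mu}.$$
Choose $C_0=C_0(r)$ so that each light variable $\xi$ in Lemma 7 satisfies $\Pr[|\xi|>A]\le\varepsilon$ and $\mathbb E[|\xi|\mathbf 1\{|\xi|>A\}]\le\varepsilon A$. The constant $\alpha=\alpha(r)\le1$ is chosen below. We then take $\varepsilon_0$ small enough that $\alpha^2/(\varepsilon\kappa)^2\ge1/\varepsilon$. Thus $\mu\ge1/\varepsilon$ and $\varepsilon A\le2C_0\alpha T$.

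By replay, given $\theta$ and the tapes of any one block, the laws of $Y$ and $Y'$ are within $\varepsilon$ in TV. Lemma 7(i) therefore gives
$$\mathbb E\big([G_b(Y)]_A\big)\le3\varepsilon A,\qquad\mathbb E\Psi(Y)\ge\tfrac23T-8\varepsilon T,$$
$$\Pr\big[\,|G_b(Y)|>A\ \text{ or }\ K_b(Y)>T\mu\,\big]\le10\varepsilon.$$

Suppose that $\mathbb ES\le\min(\varepsilon T\mu,\ T\sqrt\mu/12)$. Then $\mathbb E|D|\le T/3$. The event $\mathcal E'=\mathcal E\cap\{|G_b(Y)|\le A\text{ for all }b\}$ fails with probability at most $(10r+1)\varepsilon$. Since $\mathbb EW=0$, the choice of $A$ gives $|\mathbb E[W\mathbf 1_{\mathcal E'}]|\le C\varepsilon A$. By Lemma 7(ii),
$$3r\varepsilon A\ \ge\ \mathbb E\sum_b[G_b(Y)]_A\ \ge\ \mathbb E\big[(\Psi(Y)+W-D)\mathbf 1_{\mathcal E'}\big]-rA\Pr[\text{not }\mathcal E']\ \ge\ \frac T3-C\varepsilon(T+A).$$
Because $\varepsilon A\le2C_0\alpha T$, this is false once $\alpha$, and then $\varepsilon_0$, are small enough. Hence, by (5),
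$$\frac{2N}m\ \ge\ \mathbb ES\ >\ \min\Big(\varepsilon T\mu,\ \frac{T\sqrt\mu}{12}\Big)\ \ge\ \frac{\alpha^2T^{3/2}}{12\,\varepsilon\kappa^2}.$$
Since $m\ge V/3$, the lower bound in (2) follows. ∎
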